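# CONVERGENCE OF MIFFLIN'S ALGORITHM FOR NONSMOOTH MINIMIZATION WITH SLOWLY DEGENERATING OR GROWING MATRICES

Claude

*Autonomous unpublished manuscript*

Bounded runs of Mifflin's algorithm for locally Lipschitz constrained minimization in $\mathbf R^n$ are shown to have a stationary accumulation point under weaker conditions on the subproblem matrices. If $n\ge2$ and the matrices are bounded, it suffices that their least eigenvalues satisfy $\sum\gamma_k^{n/4}=\infty$. If $n\ge3$ and the α-function is Lipschitz in its first argument, a second series condition admits unbounded matrices. For monotone eigenvalue bounds, examples show that the first condition cannot be weakened in this generality, and that the second cannot be weakened for uniformly positive definite matrices.

*Key words:* Nonsmooth Optimization, Bundle Methods, Variable Metric, Constrained Minimization.

## 1. Introduction

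Let $f$ and $h$ be locally Lipschitz functions on $\mathbf R^n$, and suppose $f$ is to be minimized over $S=\{x:h(x)\le0\}$. Building on Lemaréchal [9], Mifflin [12] gave a feasible descent method whose directions come from a cutting plane model and a quadratic term with matrix $G_k$. His Theorem 1 gives a stationary accumulation point when the generated points are bounded and $\{G_k\}$ is both bounded and uniformly positive definite. Quasi-Newton updates need not have either matrix property, and we ask how far each can be relaxed.

We leave the algorithm unchanged and allow the matrix to be replaced at every iteration, null steps included. Let $\gamma_k$ be the least eigenvalue of $G_k$, and let $\Gamma_k\ge1$ be a nondecreasing bound on $\|G_k\|$. For bounded runs, as defined in Section 3, we obtain Mifflin's conclusions in each of the following cases.

| Matrices | Condition | Restrictions |
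|---|---|---|
| bounded | $\sum\gamma_k^{n/4}=\infty$ | $n\ge2$ |
| uniformly positive definite | $\sum\Gamma_k^{-1-n/4}/\log(2\Gamma_k)=\infty$ | $n\ge3$, Lipschitz α-function |
| uniformly positive definite, with bounded condition numbers | $\sum1/\Gamma_k=\infty$ | $n\ge3$, Lipschitz α-function |

The last two rows are instances of one condition, which also lets both ends of the spectrum deteriorate together. In each row, any monotone bounds for which the series converges are met, up to constant factors, by a run that fails. The failing runs for the last two rows use the α-function $|x-y|$. We do not claim optimality when both ends of the spectrum deteriorate.

Kiwiel [8] developed versions of the method with bounded storage for which every accumulation point is stationary. Later variable metric methods for nonconvex problems assume or enforce uniform matrix bounds [10, 14]. Series conditions are known in more regular settings. For convex functions they appear in Bonnans, Gilbert, Lemaréchal and Sagastizábal [1], where the metric is fixed during null steps. For smooth trust region methods, the admission of growing matrices is due to Powell [13]. For smooth line search methods, Zoutendijk's theorem [16] shows that it suffices for the reciprocal condition numbers to have an infinite sum. We show that this last condition is insufficient here when $n\ge6$, even for convex $f$. Recent papers such as [4, 6, 15] obtain rates, or convergence of the whole sequence, from additional structure of the objective. We assume no such structure.

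Our proof counts cuts by assigning to them disjoint caps of balls. The device of first enlarging a convex set by a ball is borrowed from the theory of polyhedral approximation [2, 5, 7].

Write $\partial$ for the generalized gradient [3]. Let $M(x)$ be $\partial f(x)$, $\operatorname{conv}(\partial f(x)\cup\partial h(x))$ or $\partial h(x)$ according as $h(x)$ is negative, zero or positive. This mapping is convex-valued, locally bounded and uppersemicontinuous. A point $x\in S$ is *stationary* if $0\in M(x)$. The algorithm uses a function $g$ with $g(y)\in\partial f(y)$ for $y\in S$ and $g(y)\in\partial h(y)$ otherwise. It also uses the following notion from [12].

**Definition.** An *α-function* is a function $\alpha:S\times\mathbf R^n\to\mathbf R_+$ such that

$$\alpha(x_k,y_k)\to0\quad\text{if }(x_k,y_k)\to(\bar x,\bar x),\tag{1a}$$

$$\alpha(x_k',y_k)-\alpha(x_k,y_k)\to0\quad\text{if }(x_k',x_k,y_k)\to(\bar x,\bar x,\bar y),\tag{1b}$$

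$$\bar g\in M(\bar x)\quad\text{if }(x_k,y_k,g(y_k))\to(\bar x,\bar y,\bar g)\text{ and }\alpha(x_k,y_k)\to0.\tag{1c}$$

We call it *Lipschitz* if $\alpha(\cdot,y)$ is Lipschitz on bounded subsets of $S$, uniformly for $y$ in bounded sets.

The choice proposed in [12] is

$$\alpha(x,y)=\begin{cases}\max[f(x)-f(y)-\langle g(y),x-y\rangle,\ \beta_0|x-y|^2],&y\in S,\\ \max[-h(y)-\langle g(y),x-y\rangle,\ \beta_1|x-y|^2],&y\notin S,\end{cases}\tag{2}$$

where $\beta_0,\beta_1$ are positive, or may be zero for convex functions. Both (2) and $|x-y|$ are Lipschitz α-functions.

## 2. The algorithm

Fix $0<m_L<m_R<1$ with $m_L<\frac12$. The last inequality is used only in Section 5. Start from $y_1=x_1\in S$, and write

$$g_i=g(y_i),\qquad \alpha_i=\alpha(x_i,y_i).$$

At iteration $k$ a symmetric positive definite matrix $G_k$ is chosen, and $(d_k,v_k)$ is the solution of

$$\begin{aligned}&\text{minimize}&&\tfrac12\langle d,G_kd\rangle+v,\\&\text{subject to}&&\langle g_i,d\rangle-\alpha(x_k,y_i)\le v\quad\text{for }i=1,\dots,k.\end{aligned}\tag{3}$$

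We refer to the constraints as *cuts*. The method stops if $v_k=0$. Otherwise a line search supplies $0\le t_L\le t_R$ such that $x_{k+1}=x_k+t_Ld_k$ and $y_{k+1}=x_k+t_Rd_k$ satisfy

$$x_{k+1}\in S,\qquad f(x_{k+1})\le f(x_k)+m_Lt_Lv_k,\tag{4a}$$

$$\langle g_{k+1},d_k\rangle-\alpha_{k+1}\ge m_Rv_k.\tag{4b}$$

## 3. Remarks on the algorithm

Our convergence proof applies to any stepsizes satisfying (4). The examples use the procedure of [12], which can be described as follows.

**Line Search Procedure.** Fix $\rho\in(0,\frac12)$ and begin with $t=t_L=0$ and $t_u=\infty$. A trial value $t$ becomes $t_L$ if it passes the test (4a), and becomes $t_u$ otherwise. The search ends if (4b) holds with $t_R=t$. If it does not end, the next trial is any $t\ge t_L+\rho$ when $t_u=\infty$, and any $t\in[t_L+\rho(t_u-t_L),\,t_u-\rho(t_u-t_L)]$ when $t_u<\infty$.

By a *bounded run* we mean an infinite sequence of iterations for which $\{x_k\}$, $\{y_k\}$ and $\{\alpha_k\}$ are bounded. The third requirement follows from the first two whenever $\alpha$ is bounded on bounded sets, as (2) is. For a bounded run, $L\ge1$ denotes a common bound on $|g_k|$ and $\alpha_k$.

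Let $\gamma_k$ be the least eigenvalue of $G_k$, and put

$$\Lambda_k=\max[1,\|G_k\|],\qquad w_k=-v_k,\qquad \tau_k=\min[1,w_k/|d_k|],$$

with $\tau_k=1$ if $d_k=0$. The multipliers $\lambda_{ik}$ of (3) are nonnegative and sum to one. With $p_k=\sum_i\lambda_{ik}g_i$ and $a_k=\sum_i\lambda_{ik}\alpha(x_k,y_i)$, the optimality conditions give

$$G_kd_k=-p_k,\qquad w_k=a_k-\langle p_k,d_k\rangle=a_k+\langle d_k,G_kd_k\rangle.\tag{5}$$

Thus $w_k>0$ throughout an infinite run. From (4a),

$$f(x_k)-f(x_{k+1})\ge m_L\tau_k|x_{k+1}-x_k|,\tag{6}$$

and in a bounded run the left sides of (6) have a finite sum.

The next lemma restates the compactness argument of [12, Lemma 6].

**Lemma 1.** *In a bounded run, let $K$ be an index set such that $\{x_k\}_{k\in K}$ has no stationary accumulation point. Then there is $c_0\in(0,1]$ such that, for all large $k\in K$ and all convex weights $\lambda_1,\dots,\lambda_k$,*

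$$\Big|\sum_i\lambda_ig_i\Big|+\sum_i\lambda_i\alpha(x_k,y_i)\ge c_0.\tag{7}$$

*For these $k$,*

$$w_k\ge c_0^2/(4\Lambda_k),\qquad \tau_k\ge\tfrac12c_0(\gamma_k/\Lambda_k)^{1/2}.\tag{8}$$

**Proof.** Suppose the left side of (7) tends to zero along a subsequence of $K$. By Carathéodory's theorem we may use $n+2$ terms in each combination. Pass to a further subsequence on which $x_k\to\bar x$ and the weights, the points $y_i$ and the vectors $g_i$ converge. Every term with a positive limiting weight has α-values tending to zero, so its limiting vector lies in $M(\bar x)$ by (1c). Hence $0\in M(\bar x)$, a contradiction.

By (5), $w_k\ge a_k+|p_k|^2/\Lambda_k$ and $w_k^2\ge\gamma_kw_k|d_k|^2$. Together with (7) and $\gamma_k\le\Lambda_k$, these give (8). ∎

## 4. Convergence

We consider two alternative conditions.

**(A)** $n\ge2$, the sequence $\{G_k\}$ is bounded, and $\sum_k\gamma_k^{n/4}=\infty$.

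**(B)** $n\ge3$, the α-function is Lipschitz, and there are nondecreasing sequences $\Gamma_k\ge\Lambda_k$ and $\kappa_k\ge\Lambda_k/\gamma_k$ such that $\sum_k\omega_k=\infty$, where

$$\omega_k=\frac1{\Gamma_k\,\kappa_k^{n/4}\,\log(2\min[\Gamma_k,\kappa_k])}.\tag{9}$$

**Theorem 1.** *Suppose a bounded run satisfies* (A) *or* (B). *Then*

(a) *$\{x_k\}$ has a stationary accumulation point;*

(b) *if $f$ and $h$ are semiconvex on $\mathbf R^n$ (see the Appendix) and $h$ takes a negative value, all accumulation points minimize $f$ on $S$;*

(c) *if $\{\Lambda_k/\gamma_k\}$ is bounded, all accumulation points are stationary.*

**Remark.** This contains [12, Theorem 1]. Under the hypotheses of that theorem, (5) and the first cut give
$$\gamma_k|d_k|^2\le w_k\le\alpha(x_k,y_1)+|g_1||d_k|.$$
Since $\alpha(\cdot,y_1)$ is continuous by (1b), $d_k$ and $w_k$ are bounded. So is $\alpha_k$, by (4b). Moreover, the proof below uses $n$ only as the dimension of a space containing the vectors $g_k$ and $d_k$. In lower dimensions, therefore, (A) and (B) may be applied with $n$ replaced by 2 and 3, respectively.

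As an illustration, let the eigenvalues of $G_k$ lie between $k^{-a}$ and $k^b$, where $a,b\ge0$. The series in (A) diverges if $b=0$ and $a\le4/n$. The series in (B) diverges if $b+(a+b)n/4<1$.

We prove two geometric lemmas and then apply them, first to iterations with large $w_k$ and then to those with small $w_k$. The letters $c$ and $C$ denote positive constants that may change from line to line, and

$$\mu=(1-m_R)/2.$$

**Lemma 2.** *Let $z_1,\dots,z_N$ lie in a ball of radius $R\ge1$ in $\mathbf R^m$. Let $b_1\le\dots\le b_N$ and $\varepsilon_l\in(0,1]$. Suppose that nonempty sets $U_l$ of unit vectors satisfy*

$$\langle u,z_l-z_k\rangle\ge\varepsilon_l-(b_l-b_k)\quad\text{for }k<l,\ u\in U_l.$$

*Then, with $C$ depending only on $m$ and $R$,*

(a) *$\sum\varepsilon_l^{(m+1)/2}\le C(1+b_N-b_1)$;*

(b) *$\sum\varepsilon_l^{m/2}\le C(1+b_N-b_1)$ if each $U_l$ contains a great circle arc of length at least $1/R$.*

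**Proof.** It suffices to bound by $C$ the sums over the indices with $j\le b_l<j+1$, for each integer $j$. For these indices let $B_l$ be the closed ball with center $z_l$ and radius $r_l=1+b_l-j\in[1,2)$. If $k<l$, $z\in B_k$ and $u\in U_l$, then

$$\langle u,z-z_l\rangle\le r_k-\varepsilon_l+b_l-b_k=r_l-\varepsilon_l.$$

Hence the cap $\{z\in B_l:\langle u,z-z_l\rangle>r_l-\varepsilon_l\}$ misses all earlier balls, and caps belonging to different indices are disjoint. Each cap has volume at least $c\varepsilon_l^{(m+1)/2}$, and all of them lie in one ball of radius $R+2$. This proves (a).

The cap lies within distance $(2r_l\varepsilon_l)^{1/2}<2\varepsilon_l^{1/2}$ of $z_l+r_lu$. So vectors of $U_l$ at mutual distances at least $4\varepsilon_l^{1/2}$ give disjoint caps. In case (b) there are at least $c\varepsilon_l^{-1/2}$ such vectors, and the same comparison of volumes applies. ∎

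The next lemma saves one dimension when the separating hyperplanes pass near the origin.

**Lemma 3.** *Let $q_l,\hat d_l\in\mathbf R^n$ and $s_l\in(0,1]$ for $l=1,\dots,N$, and let $b_1\le\dots\le b_N$. Suppose that $1/R\le|q_l|\le R$, $|\hat d_l|\le1/s_l$, $|\nu|\le R$ and*

$$\langle q_l,\hat d_l\rangle\ge\nu+\mu,\qquad \langle q_k,\hat d_l\rangle\le\nu+(b_l-b_k)/s_l\quad\text{for }k<l.\tag{10}$$

*If $n\ge3$, or if $n=2$ and $b_1=b_N$, then*
$$\sum s_l^{n/2}\le C(1+b_N-b_1),$$
*where $C$ depends only on $n$, $R$ and $\mu$.*

**Proof.** Split the indices into a bounded number of classes, in each of which the $q_l$ are close to one vector $\bar q$ with $1/R\le|\bar q|\le R$. Within a class put $r_l=|\bar q|^2/\langle q_l,\bar q\rangle$ and $z_l=r_lq_l$. These points lie in the hyperplane $\bar q+\bar q^\perp$. We take the classes small enough that $|r_l-1|\le\mu/(4R+4)$ and $|z_l-z_k|\le\mu/8$. Then (10) gives

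$$\langle\hat d_l,z_l-z_k\rangle\ge\mu/2-2(b_l-b_k)/s_l\quad\text{for }k<l.$$

Projecting $\hat d_l$ on $\bar q^\perp$ does not alter the left side. If the projection has norm less than one, replace it by any unit vector of $\bar q^\perp$. This alters the left side by at most $\mu/4$. The resulting vector has the form $u_l/\theta_l$ with $|u_l|=1$ and $s_l\le\theta_l\le1$, and

$$\langle u_l,z_l-z_k\rangle\ge\mu\theta_l/4-2(\theta_l/s_l)(b_l-b_k).$$

For each integer $j\ge0$, apply Lemma 2(a) in dimension $n-1$ to the indices with $2^j\le\theta_l/s_l<2^{j+1}$, using $2^{j+2}b_l$ in place of $b_l$. For these indices,

$$\sum s_l^{n/2}\le C\,2^{-jn/2}\big(1+2^j(b_N-b_1)\big).\tag{11}$$

Summing over $j$ completes the proof. ∎

**Lemma 4.** *Let $n\ge2$. For every bounded run and every $\sigma_0>0$,*

$$\sum_{k:\,w_k\ge\sigma_0}\tau_k^{n/2}<\infty.$$

**Proof.** By (1b) and compactness, there is $r>0$ such that
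$$|\alpha(x_k,y_i)-\alpha(x_l,y_i)|\le\mu\sigma_0/2\quad\text{for all }i\text{ whenever }|x_k-x_l|\le2r.$$
The indices with $|x_{k+1}-x_k|>r$ contribute a finite sum, by (6) and $\tau_k^{n/2}\le\tau_k$.

On the remaining indices with $w_k\ge\sigma_0$, the quantities $x_{k+1}$, $\alpha_{k+1}$ and $1/w_k$ are bounded. We can therefore split these indices into finitely many classes, each with a number $\nu_0$ such that

$$|x_{k+1}-x_{l+1}|\le r,\qquad \nu_0\le\alpha_{k+1}/w_l\le\nu_0+\mu/2$$

for all $k,l$ in the class. Fix a class, and put $\hat d_l=d_l/w_l$ and $\nu=\nu_0+\mu-1$. Then $|\hat d_l|\le1/\tau_l$ and $|x_l-x_{k+1}|\le2r$. From (4b) and the cuts of subproblem $l$,

$$\langle g_{l+1},\hat d_l\rangle\ge\nu+\mu,\qquad\langle g_{k+1},\hat d_l\rangle\le\nu\quad\text{for }k<l.\tag{12}$$

First consider the indices with $|g_{l+1}|<\mu\tau_l/4$. If $k<l$ are two of them, subtraction in (12) gives $\mu\le\mu/4+\mu\tau_k/(4\tau_l)$, so $\tau_l\le\tau_k/3$. Their contribution is finite.

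Group the other indices according to the integer $j\ge0$ for which $2^{-j-1}L<|g_{l+1}|\le2^{-j}L$. Apply Lemma 3 to finite subsets of a group, with the vectors $2^jg_{l+1}/L$ and $2^{-j}L\hat d_l$, with $b_l=0$, and with $s_l=2^j\mu\tau_l/(4L)\le1$. The group contributes at most $C2^{-jn/2}$, where $C$ does not depend on $j$. These bounds are summable. ∎

For small $w_k$ we must account for the change in the cuts as $x_k$ moves. We must also handle new cuts whose α-values are much larger than $w_k$. For the latter, the aggregate cut $(p_k,a_k)$ supplies the arc required in Lemma 2(b).

**Lemma 5.** *Suppose a bounded run satisfies* (B) *and has no stationary accumulation point. Then there are positive constants $R,\sigma_0,k_0,C$ with the following property. Let $0<\sigma\le\sigma_0$, and let $J$ be a nonempty finite set of indices $k\ge k_0$ with $\sigma\le w_k\le(1+\mu/2)\sigma$. Suppose that either*

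(i) *$\alpha_{k+1}<R\sigma$ for all $k\in J$, or*

(ii) *$A\le\alpha_{k+1}<2A$ for all $k\in J$, where $A\ge R\sigma$.*

*Then*

$$\sum_{k\in J}\kappa_k^{-n/4}\le C\Big(1+\frac{f(x_{\min J})-f(x_{\max J})}\sigma\Big).$$

**Proof.** Choose $c_0$ and $k_0$ so that (7) and (8) hold for all $k\ge k_0$. Increase $L$ so that it is also a Lipschitz constant of every $\alpha(\cdot,y_i)$ on $\{x_k\}$. Put

$$R=\frac{32L\sqrt n}{c_0},\qquad\sigma_0=\frac{c_0}{2R},\qquad s_k=\frac{c_0}{4\sqrt{\kappa_k}},\qquad b_k=-\frac{Lf(x_k)}{m_L\sigma}.$$

Then $s_k$ is nonincreasing, $b_k$ is nondecreasing, and $s_k\le\tau_k/2$ by (8). Hence $|d_k|/\sigma\le1/s_k$ on $J$. For $k<l$ in $J$, (6) gives

$$L\sum_{j=k}^{l-1}|x_{j+1}-x_j|\le\sigma(b_l-b_k)/s_l.$$

The cuts of subproblem $l$ and the inequality $w_l\ge\sigma$ now imply

$$\langle g_{k+1},d_l\rangle-\alpha_{k+1}+\sigma\le\sigma(b_l-b_k)/s_l,\tag{13a}$$

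$$\langle p_k,d_l\rangle-a_k+\sigma\le\sigma(b_l-b_k)/s_l.\tag{13b}$$

On the other hand, (4b) and (5) give

$$\langle g_{k+1},d_k\rangle-\alpha_{k+1}+\sigma\ge\tfrac32\mu\sigma,\qquad \langle p_k,d_k\rangle-a_k+\sigma\ge-\tfrac12\mu\sigma.\tag{14}$$

*Case* (i). Here $\alpha_{k+1}<c_0/2$, so (7) at index $k+1$ gives $|g_{k+1}|\ge c_0/2$. Split $J$ into a bounded number of classes in which $\alpha_{k+1}/\sigma\in[\nu_0,\nu_0+\mu/2]$, with $0\le\nu_0\le R$. By (13a) and (14), each class satisfies (10) with
$$q_k=g_{k+1},\qquad\hat d_k=d_k/\sigma,\qquad\nu=\nu_0+\mu/2-1.$$
Lemma 3 gives the result.

*Case* (ii). By (4b), $L|d_k|\ge A-2\sigma\ge A/2$. Split $J$ into $2n$ classes according to the position and sign of a coordinate of $d_k$ of largest absolute value. After relabeling and reflecting coordinates, we may suppose that the first coordinate $D_k$ of $d_k$ is at least $|d_k|/\sqrt n$. With $\theta_k=\sigma/D_k$ we have

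$$A/D_k\le2L\sqrt n,\qquad s_k\le\theta_k\le c_0/16.$$

Let a prime denote deletion of the first coordinate, and define three vectors in $\mathbf R^n$:

$$z_k=\frac{(d_k',A)}{D_k},\qquad \xi_k=\Big(g_{k+1}',\frac{\sigma-\alpha_{k+1}}A\Big),\qquad\pi_k=\Big(p_k',\frac{\sigma-a_k}A\Big).$$

The $z_k$ are bounded independently of $A$ and $\sigma$. Divide (14) by $D_k$, divide (13) by $D_l$, and subtract. The first coordinates cancel, leaving

$$\langle\xi_k+\zeta\pi_k,\,z_k-z_l\rangle\ge\mu\theta_k-2(\theta_l/s_l)(b_l-b_k)\quad\text{for }k<l,\ 0\le\zeta\le1.\tag{15}$$

We next show that $\xi_k$ and $\pi_k$ are uniformly independent. By (5), both $a_k$ and $|\langle p_k,d_k\rangle|$ are at most $2\sigma$. So $|p_k|\ge c_0/2$ by (7), while the first coordinate of $p_k$ has absolute value at most $2\theta_k+\sqrt n|p_k'|$. It follows that

$$|p_k'|\ge c_1:=c_0/(8\sqrt n).$$

The last coordinate of $\xi_k$ lies in $[-2,-\frac12]$, and that of $\pi_k$ has absolute value at most $1/R$. Project both vectors on the plane spanned by $(p_k',0)$ and the last coordinate axis. The projections span a parallelogram of area at least $c_1/2-L/R=c_1/4$. Hence so do $\xi_k$ and $\pi_k$.

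Also $\frac14\le|\xi_k+\zeta\pi_k|\le2L+3$. Thus the normalized vectors $u$ obtained for $0\le\zeta\le1$ fill a great circle arc of length at least $c$, and (15) gives

$$\langle u,z_k-z_l\rangle\ge\frac{\mu\theta_k}{2L+3}-8(\theta_l/s_l)(b_l-b_k).$$

For each $j\ge0$, apply Lemma 2(b) with $m=n$ to the indices with $2^j\le\theta_k/s_k<2^{j+1}$. Take them in reverse order, and use $-2^{j+4}b_k$ in place of $b_k$. We obtain a bound of the form (11). Since $n\ge3$, summation over $j$ finishes the proof. ∎

**Proof of Theorem 1.** (a) Suppose no accumulation point is stationary, so that (8) holds for all large $k$. Under (A), these $k$ satisfy $w_k\ge c$ and $\tau_k\ge c\gamma_k^{1/2}$. Lemma 4 then gives $\sum\gamma_k^{n/4}<\infty$, a contradiction.

Under (B), take the constants of Lemma 5. By (8), $\omega_k\le C\tau_k^{n/2}$ for $k\ge k_0$. Lemma 4 therefore shows that the indices with $w_k\ge\sigma_0$ make a finite contribution to $\sum\omega_k$.

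For integers $0\le j\le i$, let $P_{ij}$ consist of the $k\ge k_0$ with

$$2^i\le\Gamma_k<2^{i+1},\qquad2^j\le\min[\Gamma_k,\kappa_k]<2^{j+1}.$$

By monotonicity these sets are disjoint intervals of integers. Let $\Delta_{ij}$ be the total decrease of $f$ during the iterations in $P_{ij}$. Then $\sum\Delta_{ij}<\infty$.

Classify the $k\in P_{ij}$ with $w_k<\sigma_0$ by the values $\sigma=\sigma_0(1+\mu/2)^{-r}$, $r=1,2,\dots$, as in Lemma 5. Since $w_k\ge c2^{-i}$, at most $C(i+1)$ values of $\sigma$ occur, and their reciprocals sum to at most $C2^i$. Moreover, (4b) and (8) give

$$\frac{\alpha_{k+1}}{w_k}\le\min\Big[\frac L{w_k},\,1+\frac L{\tau_k}\Big]\le C2^j.$$

So for each $\sigma$ the indices fall into one class of type (i) and at most $C(j+1)$ classes of type (ii). Lemma 5, applied to finite subsets of the classes, yields

$$\sum_{k\in P_{ij},\ w_k<\sigma_0}\kappa_k^{-n/4}\le C(j+1)(i+1+2^i\Delta_{ij}).$$

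By (9), the corresponding sum of the $\omega_k$ is at most $C((i+1)2^{-i}+\Delta_{ij})$. This is summable over $0\le j\le i$, contrary to (B).

(b) We argue as in [12]. The stationary point found in (a) is a minimizer, by the result quoted in the Appendix. All accumulation points are feasible and have the same $f$-value, because $\{f(x_k)\}$ is monotone.

(c) Let $\bar x$ be a nonstationary accumulation point. The stationary set is closed, so it misses a closed ball $B$ of some radius $2r>0$ about $\bar x$. By Lemma 1, $\tau_k\ge c$ for all large $k$ with $x_k\in B$. By (a), the sequence passes infinitely often from within distance $r$ of $\bar x$ to the exterior of $B$. By (6), each sufficiently late passage lowers $f$ by at least $m_Lcr$. This is impossible in a bounded run. ∎

## 5. Necessity of the matrix conditions

In this section $h\equiv-1$, so the problems are unconstrained.

**Theorem 2.** *In each of the following cases there are a Lipschitz function $f$ with no stationary point and a bounded run, generated with the Line Search Procedure, having the stated properties.*

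(a) *Let $n\ge2$, and let $\bar\gamma_k\in(0,1]$ be nonincreasing with $\sum\bar\gamma_k^{n/4}<\infty$. Let $\alpha$ be either* (2) *or $|x-y|$. The run has $\{G_k\}$ bounded and $\gamma_k\ge c\bar\gamma_k$.*

(b) *Let $n\ge3$, and let $1\le\kappa_k\le\Gamma_k$ be nondecreasing sequences with $\sum\omega_k<\infty$. Let $\alpha(x,y)=|x-y|$. The run has $\{G_k\}$ uniformly positive definite, $\Lambda_k\le C\Gamma_k$ and $\Lambda_k/\gamma_k\le C\kappa_k$.*

(c) *Let $n\ge3$, and let $\alpha$ be* (2) *with $\beta_0=0$. Add the line search requirement $|y_{k+1}-x_{k+1}|\le1$, as suggested in* [12]. *The function $f$ is convex, and the run has $\{G_k\}$ bounded and $\gamma_k\ge ck^{-4/(n-2)}$.*

**Remark.** Constant factors do not affect convergence of the series. Thus (a) shows that the first row of the table in Section 1 is exact for monotone bounds. Part (b), with $\kappa_k=\Gamma_k$ and with $\kappa_k=1$, does the same for the other rows. Part (c) shows that dependence on the dimension persists for convex functions. In (a) and (b) every line search is finite, as [12, Theorem 1] requires, but we do not assert that $f$ is semismooth.

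We prescribe the runs first and then recover the matrices and the function. Given the cuts and a direction $d_k$, put

$$v_k=\max_{i\le k}[\langle g_i,d_k\rangle-\alpha(x_k,y_i)],$$

and call a cut *active* if it attains this maximum.

**Lemma 6.** *If an active cut has $\sigma:=-\langle g_i,d_k\rangle>0$, then $(d_k,v_k)$ solves* (3) *for a symmetric matrix $G_k$ whose eigenvalues lie between $\sigma/(2|d_k|^2)$ and $2|g_i|^2/\sigma$.*

**Proof.** Take

$$G_k=\sigma^{-1}\big[g_ig_i^{T}+|g_i|^2(I-d_kd_k^{T}/|d_k|^2)\big].$$

Then $G_kd_k=-g_i$, so the optimality conditions hold with multiplier one on cut $i$. On a plane containing $g_i$ and $d_k$, the matrix has trace $2|g_i|^2/\sigma$ and determinant $|g_i|^2/|d_k|^2$, which gives the bounds there. On the orthogonal complement its eigenvalue is $|g_i|^2/\sigma\ge\sigma/|d_k|^2$. ∎

Let $e_1,\dots,e_n$ be the coordinate vectors, and call $\langle e_n,x\rangle$ the *height* of $x$.

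**Lemma 7.** *Let $T\subset\mathbf R^n$ be a set all of whose points are isolated. For each $y\in T$ let a vector $g(y)$ be given, with last coordinate $1$ and norm at most $L$. Then there is a Lipschitz function $f$ with no stationary point such that, for each $y\in T$, $f$ is smooth near $y$, $f(y)=\langle e_n,y\rangle$ and $\nabla f(y)=g(y)$.*

**Proof.** The set $T$ is countable, and we may choose disjoint closed balls of radii $r_y>0$ about its points. Let $\chi:\mathbf R^n\to[0,1]$ be smooth, supported in the unit ball and equal to one near zero, with $|x||\nabla\chi(x)|\le1/(2L)$. A slowly varying function of $\log|x|$ will do. Put

$$f(x)=\langle e_n,x\rangle+\sum_{y\in T}\chi\big((x-y)/r_y\big)\langle g(y)-e_n,x-y\rangle.$$

The prescribed values and gradients are attained. Each partial sum has a gradient of norm at most $L+2$ whose last coordinate is at least $\frac12$. Hence $f$ is Lipschitz and $f(x+te_n)\ge f(x)+t/2$ for $t\ge0$. Every generalized gradient of $f$ therefore has last coordinate at least $\frac12$. ∎

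In parts (a) and (b), $T$ is the set of trial points, including $x_1=0$. Each $x_k$ will be one of $y_1,\dots,y_k$. Then $\langle g(x_k),d_k\rangle\le v_k<m_Rv_k$, so no search ends at $t=0$. We use two kinds of step.

In a *serious step*, the first positive trial is some $t\ge1$, and it satisfies (4) with $t_L=t_R=t$.

In a *null step*, $\langle e_n,d_k\rangle\ge0$, so every positive trial fails (4a). To end at a prescribed $t_R>0$, we use the trials $2^Nt_R,\dots,2t_R,t_R$, where $N\ge0$ is least with $2^Nt_R\ge1$. Each new trial point other than the last is assigned the gradient $g(x_k)$, and so fails (4b). A point already tried from the same $x_k$ also fails (4b), since it either carries $g(x_k)$ or is one of the $y_i$. We will ensure that the last point is new and satisfies (4b).

For $z\in\mathbf R^{n-2}$ and $H\in\mathbf R$ define

$$u(z,H)=(z,\,1,\,H-|z|^2),\qquad q(z,H)=(2z,\,-H-|z|^2,\,1).$$

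Then

$$\langle q(\bar z,\bar H),u(z,H)\rangle=H-\bar H-|z-\bar z|^2.\tag{16}$$

For $0<\tau\le1$, let $Z(\tau)$ be the set of points of the lattice $2\sqrt\tau\,\mathbf Z^{n-2}$ in the closed unit ball. It has at least $c\tau^{-(n-2)/2}$ elements, and is a single point when $n=2$.

**Proof of Theorem 2(a).** All steps are null steps, and they are arranged in consecutive *layers*. A layer beginning at iteration $k$ has a level $H$ and a parameter $\tau$, the least number of the form $2^{-j}$ with $\tau^2\ge\bar\gamma_k$. It contains one iteration for each $z\in Z(\tau)$, with direction $u(z,H)/\tau$ and new gradient $q(z,H-\tau)$. The next layer has level $H-2\tau$.

The parameters $\tau$ have a finite sum. Indeed, if the next layer has the same parameter, then $\bar\gamma_k>\tau^2/4$ throughout the current one, so $\tau\le C\sum\bar\gamma_k^{n/4}$ with the sum taken over that layer. The remaining layers have distinct parameters, which sum to at most 2.

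Take the first level to be $H_1=1+2\sum\tau$, and let $g_1=q(0,H_1+1)$. The levels then decrease strictly to 1. All gradients are bounded, and all directions have positive last coordinate.

By (16), every existing cut has $\langle g_i,d_k\rangle\le-1$, whereas $\langle g_{k+1},d_k\rangle=1$. Place each $y_{k+1}$ at a fixed distance $r$ from the origin, with $r$ so small that $\alpha_{k+1}\le1$. This is possible for both α-functions, whose values on $T\times T$ depend only on the prescribed data. Then (4b) holds. Lemma 6 gives bounded matrices with $\gamma_k\ge c\tau^2\ge c\bar\gamma_k$.

Different iterations use different rays, and all trial points other than the origin have norm at least $r$. They can accumulate only at nonzero points of rays $u(z,1)$, and no such point is a trial point. So Lemma 7 supplies $f$. ∎

**Proof of Theorem 2(b).** The run is arranged in *cycles*. Put $K=300$. A cycle has integer parameters $0\le j\le i$, and uses

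$$\tau=2^{-j},\qquad D=2^j4^{-i}/K,\qquad J=\lfloor j/2\rfloor.$$

The first cycle has $i=j=0$. If the cycle following $(i,j)$ begins at iteration $k$, its parameters are

$$\min[i+1,\lfloor\log_4\Gamma_k\rfloor],\qquad\min[j+1,\lfloor\log_4\kappa_k\rfloor].$$

Thus $4^i\le\Gamma_k$ and $4^j\le\kappa_k$ throughout a cycle. From one cycle to the next, $\tau$ does not increase and $D$ is multiplied by a number in $[\frac14,2]$. Also $KD\le\tau$.

A cycle starts at a point $X$ with $g(X)=q(0,8)$. It consists of null steps at $X$, a serious step to a point $X'$, and a serious step from $X'$ to the next starting point. All gradients will have norm at most 10, and all directions norm at most $7D$.

We verify below that, on arrival at $X$ or $X'$, every other trial point generated so far is at distance at least $KD/2$. A cut from such a point has value at most $70D-150D$, while the cut at the current point has value at least $-70D$. Those distant cuts are therefore inactive, and we disregard them.

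*The null steps.* Use layers with levels $H=6,6-2\tau,\dots,4$. In each layer go through the points $z\in Z(\tau)$, and for each $z$ through $r=0,\dots,J$ in increasing order. In the first layer use only $r=J$. Put $\eta_r=4^{-r}$ for $r<J$ and $\eta_J=\tau/2$. Iteration $(H,z,r)$ has

$$d_k=\frac{D\,u(z,H)}{1+4^r\tau},\qquad|y_{k+1}-X|=\eta_rD,\qquad g_{k+1}=q(z,H-\tau-\eta_r).$$

Since $\eta_r$ decreases, $y_{k+1}$ is nearer to $X$ than all previous positive trials on its ray. It is thus a new point. By (16), the value at $d_k$ of the cut from iteration $(\bar H,\bar z,\bar r)$ is $D/(1+4^r\tau)$ times

$$H-\bar H+\tau-|z-\bar z|^2-\eta_{\bar r}4^r\tau.\tag{17}$$

Note that $4^r\tau\le1$. For the new cut, (17) is nonnegative, which gives (4b).

Consider a layer other than the first. Expression (17) is at most $-3\tau$ for earlier cuts of the same layer and for cuts two or more layers back. The corresponding value for $g(X)$ is at most $-2$. Among cuts of the preceding layer, (17) is largest for $\bar z=z$ and $\bar r=J$, where it is at least $-3\tau/2$. That cut is therefore active, and it satisfies

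$$\langle g,d_k\rangle=-\frac{\tau D}{2(1+4^r\tau)}\le-\tau D/4.$$

In the first layer, (16) gives the bound $\langle g,d_k\rangle\le-\tau D/4$ for every cut under consideration.

After the last layer, take one more null step with
$$d_k=De_{n-1},\qquad g_{k+1}=e_n,\qquad|y_{k+1}-X|=m_R\tau D.$$
The previous gradients under consideration have the form $q(\bar z,\bar H)$ with $\bar H\ge2$, so their inner products with $d_k$ are at most $-2D$. Hence $v_k\le-2D$ and (4b) holds. In all these null steps the trials satisfy $t\le2$, so the trial points lie within $14D$ of $X$.

*The serious steps.* First take $d_k=D(e_{n-1}-\tau e_n)$. The cut with gradient $e_n$ is active, and $v_k=-(1+m_R)\tau D$. Move with $t=K^2+K$ to $X'$, and set $g(X')=e_n+\tau e_{n-1}$.

Next take $d_k=-D(e_{n-1}+\tau e_n)$. The cut at $X'$ is active, and $v_k=-2\tau D$. Move with $t=K$, unless this would leave the $(n-1)$st coordinate greater than one. In that case increase $t$ so that this coordinate becomes zero, and call the step a *return*. Assign the gradient $q(0,8)$ to the point reached.

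Both steps satisfy (4a), because $m_L<\frac12$. Both satisfy (4b), because the new gradient has a nonnegative inner product with the direction.

*Separation.* Let $\xi$ be the $(n-1)$st coordinate of $X$. We claim that, just before the step to $X'$, all trial points generated since the last return (or since the start) have this coordinate at most $\xi+4KD$. This is clear for the null steps at $X$. If the preceding cycle did not end in a return and had parameter $D_-$, its point $X'$ has coordinate $\xi+KD_-\le\xi+4KD$. By induction, the still earlier points have coordinates at most $\xi-(K^2-4K)D_-$. This proves the claim.

In the absence of a return, the next two points reached have coordinates $\xi+(K^2+K)D$ and $\xi+K^2D$. They are at distance at least $KD$ from each other and from the points just considered. This suffices, because $D$ at most doubles.

Heights of iterates never increase, and no null trial lies below its iterate. A return lowers the height by at least the current $\tau$, which is at least every subsequent value of $KD$. So all trial points preceding a return remain sufficiently distant as well. The separation also shows that null trials never coincide with trial points generated from another iterate, apart from $X$ itself.

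*Boundedness.* A cycle has at least
$$\tau^{-1}|Z(\tau)|(J+1)\ge c\,2^{jn/2}(j+1)$$
iterations. If the next cycle has the same parameters, then $\Gamma_k<4^{i+1}$ and $\kappa_k<4^{j+1}$ throughout the current one. Its terms $\omega_k$ then sum to at least $c4^{-i}$. The remaining cycles have distinct pairs $(i,j)$. Consequently

$$\sum_{\text{cycles}}4^{-i}\le C\sum_k\omega_k+\sum_{i\ge0}(i+1)4^{-i}<\infty.$$

A serious step other than a return lowers the height by at most $(K^2+K)\tau D=(K+1)4^{-i}$. Since $\tau$ is nonincreasing, a return lowers it by no more than the steps from $X$ to $X'$ have done in total since the previous return. Thus the heights of the iterates converge. Their other coordinates are bounded by construction, so the run is bounded.

Finally, $KD\le2^{-i}\to0$. The heights of the trial points therefore converge to the limiting height of the iterates, and each lies strictly above it. So all trial points are isolated, and Lemma 7 supplies $f$.

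Every iteration has an active cut with $\langle g,d_k\rangle\le-\tau D/4$. Lemma 6 gives

$$\Lambda_k\le\frac C{\tau D}\le C\Gamma_k,\qquad\gamma_k\ge\frac{c\tau}D\ge c,\qquad\frac{\Lambda_k}{\gamma_k}\le\frac C{\tau^2}\le C\kappa_k.\qquad∎$$

**Proof of Theorem 2(c).** Let
$$f(x)=\max_{|z|\le1}\langle q(z,0),x\rangle.$$
This function is convex and Lipschitz, and all its subgradients have last coordinate one. A comparison of volumes lets us choose $z_0,z_1,\dots$ successively in the unit ball of $\mathbf R^{n-2}$ with $|z_k-z_i|\ge\frac12k^{-1/(n-2)}$ for $i<k$. Take

$$x_1=0,\qquad g_1=q(z_0,0),\qquad d_k=k^{2/(n-2)}u(z_k,0).$$

By (16), on the open ray through $d_k$ we have $f=0$ and $\nabla f=q(z_k,0)$. The α-values relative to the origin vanish. Thus every positive trial fails (4a) and satisfies (4b), and halving from $t=1$ produces a null step with $|y_{k+1}|\le1$. Every existing cut has $\langle g_i,d_k\rangle\le-\frac14$, so Lemma 6 gives the stated matrix bounds. ∎

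## Appendix

Following [11, 12], a locally Lipschitz function $F$ is *semiconvex on* $\mathbf R^n$ if, for all $x$ and $d$,

(a) the directional derivative $F'(x;d)$ exists and equals $\max\{\langle g,d\rangle:g\in\partial F(x)\}$;

(b) $F'(x;d)\ge0$ implies $F(x+d)\ge F(x)$.

Theorem 1(b) uses the following result of [11], in the form quoted in [12, Section 4]. If $f$ and $h$ are semiconvex on $\mathbf R^n$ and $h(\hat x)<0$ for some $\hat x$, then each stationary point minimizes $f$ on $S$.
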